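# Sizes of Primal and Dual Efficient Frontiers in a Vector-optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Thach's primal-dual pair of vector-optimization problems with $m\ge2$ criteria. Let $\alpha/2$ and $\alpha^*/2$ be the upper growth exponents, in $1/\varepsilon$, of the least numbers of strategies whose convex combinations approximate the two efficient frontiers within a factor $1+\varepsilon$. We prove that $\alpha^*\le\max_r\min\{r\alpha,\,m-r\}$, where $r$ runs over the integers from $1$ to $m/2$. The bound is best possible for every $m$ at integer values of the primal exponent, and at all values if $m\le4$ or $m=6$. A pair of nonnegative integers $(a,b)$ occurs as $(\alpha,\alpha^*)$ if and only if $(a+1)(m-b)\ge m$ and $(b+1)(m-a)\ge m$. The bound also holds for an arbitrary convex body and its polar.

2020 Mathematics Subject Classification: 90C29, 49N15, 52A27.

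Key words: vector-optimization, duality, efficient frontier, polyhedral approximation.

## 1. Introduction

Thach [15] pairs the maximization of $m$ linear production functions over a convex set having free disposal with the maximization of $m$ Leontief functions over the conjugate set. The pairing is involutory, and a duality equation matches the weakly efficient solutions of the two problems (see [16] for homogeneous objectives). The purpose is to study each efficient frontier through the other. In this article we ask how far this can be done: if one frontier has a short approximate description, how long can the description of the other be?

An *$\varepsilon$-solution* is a finite set of feasible strategies such that the convex combinations of their objective vectors dominate every feasible objective vector up to the factor $1+\varepsilon$. This is an $\varepsilon$-convex Pareto set in the sense of [9]. Let $V(\varepsilon)$ and $V^*(\varepsilon)$ be the least sizes of a primal and a dual $\varepsilon$-solution, and set

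$$
\alpha=\limsup_{\varepsilon\to0}\frac{2\log V(\varepsilon)}{\log(1/\varepsilon)},\qquad
\alpha^*=\limsup_{\varepsilon\to0}\frac{2\log V^*(\varepsilon)}{\log(1/\varepsilon)} .
$$

The factor $2$ gives a spherical frontier the exponent $m-1$, its dimension. Exponents of this kind go back to Schneider and Wieacker [14]. The number $V^*(\varepsilon)$ matters even if only the primal problem is of interest, because it counts the linear inequalities needed to enclose the primal frontier within the factor $1+\varepsilon$.

Two restrictions are classical. The theorems of Dudley [10] and of Bronshtein and Ivanov [6] give $\alpha,\alpha^*\le m-1$. McMullen's upper bound theorem [12] gives $\alpha^*\le\lfloor m/2\rfloor\alpha$. Hence $\alpha=\alpha^*$ if $m\le3$, and for $m=2$ there is a detailed comparison of algorithms with $V(\varepsilon)$ in [8]. The worst-case rate $\varepsilon^{-(m-1)/2}$ has been extended to faces of all dimensions [3], made sensitive to volume [5], and attained by a vector-optimization algorithm [2]. As soon as $\alpha\ge2$, however, the two classical restrictions say only that $\alpha^*\le m-1$. We know of no earlier improvement.

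Our main result is the inequality

$$
\alpha^*\le\Theta_m(\alpha),\qquad \Theta_m(a)=\max_{r=1,\ldots,\lfloor m/2\rfloor}\min\{ra,\ m-r\}, \tag{1}
$$

together with the one obtained by exchanging $\alpha$ and $\alpha^*$. They imply

$$
(\alpha+1)(m-\alpha^*)\ge m,\qquad(\alpha^*+1)(m-\alpha)\ge m, \tag{2}
$$

and they force $\alpha=\alpha^*$ whenever either exponent exceeds $m-2$.

Conversely, every pair of nonnegative integers satisfying (2) occurs. Moreover, $\Theta_m(a)$ is the exact maximum of $\alpha^*$ over problems with $\alpha\le a$ if $a$ is an integer, if $a\le1$, or if $a\ge\lfloor m/2\rfloor$. For $m\le4$ and $m=6$ this is true for all $a$. We do not determine the maximum in all of the remaining cases.

Inequality (1) is proved for any convex body and its polar. The proof also bounds the volume entropy of a Hilbert geometry. Vernicos [18] showed that this entropy equals $\alpha$ in dimensions two and three, and Vernicos and Walsh [19] obtained an equality in all dimensions by counting flags instead of vertices. We show that the equality with $\alpha$ holds in every dimension $m$ when the upper entropy exceeds $m-2$.

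The method is to compare two accuracies $\varepsilon$ and $L\varepsilon$, with $L$ a large constant. A piece of the frontier at the finer accuracy lies in a piece at the coarser one. If it has shrunk in most directions, a few points of a primal $\varepsilon$-solution locate the coarser piece. If it has not, the coarser piece has room for only a few such pieces. The pieces are essentially Macbeath regions, as in [3, 4, 5].

Sec. 2 fixes the notation, and Sec. 3 translates the question into one about polar bodies. A packing lemma is proved in Sec. 4 and the duality inequalities in Sec. 5. Sec. 6 contains the examples showing sharpness, and Sec. 7 says what remains open.

## 2. Preliminaries

Throughout, $m\ge2$ and $d=m+1$. A *body* is a compact convex set $K\subset R^m$ with $0$ in its interior, and $K^\circ$ is its polar. Let $V(K,\varepsilon)$ be the least number of vertices of a polytope $P$ with $P\subset K\subset(1+\varepsilon)P$. Set

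$$
\alpha(K)=\limsup_{\varepsilon\to0}\frac{2\log V(K,\varepsilon)}{\log(1/\varepsilon)} .
$$

By [6], $\alpha(K)\le m-1$. By [12], a polytope in $R^m$ with $v$ vertices has $O(v^{\lfloor m/2\rfloor})$ facets. Taking polars we obtain

$$
\alpha(K^\circ)\le\lfloor m/2\rfloor\,\alpha(K). \tag{3}
$$

A *corner* is a compact convex set $Y\subset R^m_+$ with nonempty interior such that $y\in Y$ and $0\le y'\le y$ imply $y'\in Y$. Its *conjugate* is

$$
Z=\{z\ge0:\ z^Ty\le1\ \ \forall y\in Y\}.
$$

It is a corner, and its conjugate is $Y$ (cf. [11, 15]). The gauge of $Y$ on $R^m_+$ is $\gamma_Y(y)=\max_{z\in Z}z^Ty$.

For a finite set $A\subset R_+^m$, let $[A]$ be the set of nonnegative vectors dominated by a convex combination of points of $A$. Let $V_+(Y,\varepsilon)$ be the least size of a set $A\subset Y$ with $Y\subset(1+\varepsilon)[A]$. Write $\widehat Y=\{y\in R^m:|y|\in Y\}$, where $|y|$ is taken coordinatewise.

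**Lemma 2.1.** *If $Y$ and $Z$ are conjugate corners, then $\widehat Y$ and $\widehat Z$ are polar bodies, and*

$$
V_+(Y,\varepsilon)\le V(\widehat Y,\varepsilon)\le2^mV_+(Y,\varepsilon).
$$

*Proof.* Free disposal makes $\widehat Y$ a body. Its polar is $\widehat Z$ because $\max_{y\in\widehat Y}z^Ty=\max_{y\in Y}|z|^Ty$. For the first inequality, replace each vertex $v$ of an approximating polytope by $|v|$. For the second, take the convex hull of all sign changes of the points of $A$. ■

We shall work in the cone over a body $K$:

$$
C=\{(p,t)\in R^d:\ t\ge0,\ p\in tK\}.
$$

Write $x\preceq y$ if $y-x\in C$, and let $C^*$ be the cone of linear forms that are nonnegative on $C$. For $x,y\in\operatorname{int}C$ and $h\in R^d$ define

$$
\begin{aligned}
\|h\|_x&=\min\{t\ge0:\ -tx\preceq h\preceq tx\}=\max\{|\ell(h)|:\ \ell\in C^*,\ \ell(x)=1\},\\
\Delta(x,y)&=\min\{t:\ x\preceq ty,\ y\preceq tx\}.
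\end{aligned}
$$

Then $\|\cdot\|_x$ is a norm, and $\log\Delta$ is Thompson's metric [17]. A set is *$t$-separated* if $\Delta(x,y)\ge t$ for any two distinct points $x,y$ of it. The definitions give

$$
x\preceq ty\ \Rightarrow\ \|\cdot\|_y\le t\|\cdot\|_x,\qquad\quad
\|h\|_x\le t\ \Rightarrow\ (1-t)x\preceq x+h\preceq(1+t)x. \tag{4}
$$

By Auerbach's lemma, for each $y\in\operatorname{int}C$ we can fix linear coordinates on $R^d$, called the *$y$-coordinates*, such that

$$
\max_i|h_i|\le\|h\|_y\le\sum_i|h_i|. \tag{5}
$$

## 3. The two problems and their frontiers

We recall the model of [15]. A strategy is a vector $x=(x^1,\ldots,x^m)$ with $x^i\in R_+^{n_i}$. The feasible strategies form a corner $X$ in $R_+^{n_1+\cdots+n_m}$, with conjugate $U$. Given positive vectors $c^i\in R^{n_i}$, put

$$
F_i(x)={c^i}^Tx^i,\qquad G_i(u)=\min_j\frac{u^i_j}{c^i_j},\qquad i=1,\ldots,m.
$$

The primal and dual problems are

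$$
F(x)\to\max,\ \ x\in X,\qquad\qquad G(u)\to\max,\ \ u\in U, \tag{6}
$$

and the duality equation is $G(u)^TF(x)=1$. The following fact is implicit in [15].

**Lemma 3.1.** *The outcome sets $Y=F(X)$ and $Z=G(U)$ are conjugate corners in $R^m_+$. Every pair of conjugate corners arises in this way.*

*Proof.* The set $Y$ is compact and convex, and it contains a positive vector. It has free disposal because each block $x^i$ can be scaled down separately. So $Y$ is a corner.

Since $u^i\ge G_i(u)c^i$, we have $G(u)^TF(x)\le u^Tx\le1$ on $X\times U$. Conversely, let $z$ be in the conjugate of $Y$ and put $u=(z_1c^1,\ldots,z_mc^m)$. Then $u^Tx=z^TF(x)\le1$ on $X$, so $u\in U$, and $G(u)=z$.

For the last assertion take $n_i=1$ and $c^i=1$. ■

Thus $V(\varepsilon)=V_+(Y,\varepsilon)$ and $V^*(\varepsilon)=V_+(Z,\varepsilon)$. By Lemma 2.1 the exponents of (6) are

$$
\alpha=\alpha(K),\qquad\alpha^*=\alpha(K^\circ),\qquad\text{where }K=\widehat Y. \tag{7}
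$$

Every feasible strategy is dominated by an efficient one, so smallest $\varepsilon$-solutions can be taken to consist of efficient strategies.

In the next two sections $K$ is an arbitrary body, and the letters $x,y,z$ denote points of $R^d$.

## 4. A packing lemma

We need to count separated points in an affine section of $C$. Estimates of this type are known for Macbeath regions (cf. [4]), and we include a direct proof of the form we need. It uses a determinantal analogue of the universal barrier of [13] and Dudley's device of passing to an outer parallel surface [10].

**Lemma 4.1.** *Let $y\in\operatorname{int}C$ and $L\ge2$, and let $A\subset R^d$ be an affine subspace of dimension $k\ge1$. Any $\frac32$-separated subset of*

$$
\{x\in A:\ y/L\preceq x\preceq y\}
$$

*has at most $c_0L^{(k-1)/2}\log L$ points, where $c_0$ depends only on $m$.*

*Proof.* For $x\in\operatorname{int}C$ define

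$$
\varphi(x)=\max\Big\{\log|\det(\ell_1,\ldots,\ell_d)|-\sum_{j=1}^d\log\ell_j(x)\Big\},
$$

where $\ell_1,\ldots,\ell_d$ run over linearly independent elements of $C^*$. The expression is unchanged when an $\ell_j$ is multiplied by a positive number. The maximum is therefore attained, since $\{\ell\in C^*:\ell(x)=1\}$ is compact. The function $\varphi$ is convex, and

$$
x\preceq tx'\ \Rightarrow\ \varphi(x')\le\varphi(x)+d\log t. \tag{8}
$$

Let $x,x'\in\operatorname{int}C$, $z=(x+x')/2$ and $h=(x-x')/2$. Take $\ell_1,\ldots,\ell_d$ optimal at $z$, with $\ell_j(z)=1$. By Cramer's rule and optimality, each $\ell\in C^*$ with $\ell(z)=1$ is a combination of the $\ell_j$ with coefficients in $[-1,1]$. Hence $\|h\|_z\le\sum_j|\ell_j(h)|$. Using the same forms at $x$ and $x'$ we get

$$
\varphi(x)+\varphi(x')-2\varphi(z)\ge-\sum_j\log\big(1-\ell_j(h)^2\big)\ge\frac{\|h\|_z^2}{d}.
$$

If $\Delta(x,x')\ge3/2$, then $\|h\|_z\ge1/5$ by (4). With $\theta=1/(100d)$ it follows that

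$$
\varphi(z)\le\tfrac12\big(\varphi(x)+\varphi(x')\big)-2\theta. \tag{9}
$$

Now consider a finite separated set as in the statement. By (8), the values of $\varphi$ on it lie in an interval of length $d\log L$. It therefore suffices to show that, for each $\tau$, only $O(L^{(k-1)/2})$ of its points satisfy $\tau<\varphi\le\tau+\theta$. Call these points $x_1,\ldots,x_M$, and assume $M\ge2$.

In the $y$-coordinates take the Euclidean norm $|h|=(\frac1d\sum_ih_i^2)^{1/2}$, with its inner product $\langle\cdot,\cdot\rangle$. By (5), $|h|\le\|h\|_y\le d|h|$. In particular $|x_i|\le1$.

Put $\delta=\theta/(2d^2L)$, and let $z=(x_i+x_j)/2$ with $i\ne j$. By (9), $\varphi(z)\le\tau-\theta$. If $|h|\le\delta$, then $\|h\|_z\le Ld\delta=\theta/(2d)$. By (4) and (8), $\varphi(z+h)\le\tau$.

Let $Q$ be the convex hull of the closed balls in $A$ of radius $\delta$ around all these midpoints. Then $\varphi\le\tau$ on $Q$, so no $x_i$ lies in $Q$. All points of $Q$ have norm at most $2$. Write

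$$
x_i=q_i+t_i\nu_i,\qquad|\nu_i|=1,\quad0<t_i\le3,
$$

where $q_i$ is the point of $Q$ nearest to $x_i$.

Since $(x_i+x_j)/2+\delta\nu_i\in Q$ and $\nu_i$ is an outer normal of $Q$ at $q_i$, we have $\langle\nu_i,x_i-x_j\rangle\ge2\delta$. Add to this the inequality with $i$ and $j$ exchanged. As $\langle\nu_i-\nu_j,q_i-q_j\rangle\ge0$, we obtain

$$
4\delta\le\langle\nu_i-\nu_j,q_i-q_j\rangle+\frac{t_i+t_j}{2}|\nu_i-\nu_j|^2\le3\,|(q_i+\nu_i)-(q_j+\nu_j)|^2 .
$$

So the open balls in $A$ of radius $\rho=\sqrt\delta/2$ around the points $q_i+\nu_i$ are disjoint. Their centres are at distance exactly $1$ from $Q$. Hence they lie in the set of points of $A$ whose distance from $Q$ is between $1-\rho$ and $1+\rho$. By Steiner's formula this set has $k$-dimensional volume $O(\rho)$, because $Q$ has diameter at most $4$.

Thus $M=O(\rho^{1-k})=O(L^{(k-1)/2})$, with constants depending only on $m$. ■

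## 5. Duality inequalities

Let $o=(0,1)\in\operatorname{int}C$, and fix $\kappa\ge1$ such that $(p,1)\preceq\kappa o$ for all $p\in K$. For $\varepsilon>0$ put

$$
S_\varepsilon=\{(p,1+\varepsilon):\ p\in\partial K\}.
$$

Let $N(\varepsilon)$ be the largest size of a $2$-separated subset of $S_\varepsilon$. Every $x\in S_\varepsilon$ satisfies $\varepsilon o\preceq x\preceq(\kappa+\varepsilon)o$. By Lemma 4.1, $N(\varepsilon)$ is finite, and it is bounded for $\varepsilon\ge1$.

First we show that $N$ controls the dual side.

**Lemma 5.1.** *For $0<\varepsilon\le1/2$ we have $V(K^\circ,2\varepsilon)\le N(\varepsilon)$.*

*Proof.* Let the points $x_i=(p_i,1+\varepsilon)$ form a largest $2$-separated subset of $S_\varepsilon$. Choose $u_i\in K^\circ$ with $u_i^Tp_i=1$.

For any $p\in\partial K$, maximality gives an $i$ with $(p,1+\varepsilon)\preceq2x_i$. Applying the form $(p,t)\mapsto t-u_i^Tp$, which belongs to $C^*$, we get $u_i^Tp\ge1-\varepsilon$. The support function of $K^\circ$ equals $1$ on $\partial K$. Therefore $(1-\varepsilon)K^\circ\subset\operatorname{conv}\{u_i\}\subset K^\circ$, and $1/(1-\varepsilon)\le1+2\varepsilon$. ■

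The next statement brings in the primal side. It is essential that its first constant does not depend on $L$.

**Theorem 5.2.** *Let $r\in\{0,\ldots,m-1\}$, $L\ge2$ and $0<\varepsilon\le1$. Then*

$$
N(\varepsilon)\le c_1L^{(m-1-r)/2}(\log L)\,N(L\varepsilon)+c_2\Big(V(K,\varepsilon)\log\frac2\varepsilon\Big)^r, \tag{10}
$$

*where $c_1$ depends only on $m$, and $c_2$ only on $K$ and $L$.*

*Proof.* Take a polytope $P$ with $V(K,\varepsilon)$ vertices such that $P\subset K\subset(1+\varepsilon)P$. Let $\mathcal X$ and $\mathcal Y$ be largest $2$-separated subsets of $S_\varepsilon$ and $S_{L\varepsilon}$, respectively.

For $x\in\mathcal X$ put $x'=x+(L-1)\varepsilon o\in S_{L\varepsilon}$. Choose $y\in\mathcal Y$ with $\Delta(x',y)<2$, and call it the *parent* of $x$. Since $\varepsilon o\preceq x$,

$$
x\preceq x'\preceq Lx,\qquad\frac{y}{2L}\preceq x\preceq2y. \tag{11}
$$

By Carathéodory's theorem we can write

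$$
x=\sum_{j=1}^dw_j,\qquad w_j=\lambda_j(v_j,1)\in C,\qquad0\le\lambda_j\le2,
$$

where the $v_j$ are vertices of $P$. For all real numbers $\beta_j$ we then have

$$
\Big\|\sum_j\beta_jw_j\Big\|_x\le\max_j|\beta_j|. \tag{12}
$$

Let $W$ be the $d\times d$ matrix whose columns are $w_1,\ldots,w_d$ in the $y$-coordinates. By (11), $\|w_j\|_y\le2$, so the entries of $W$ lie in $[-2,2]$.

Set $\eta=1/(12d^2)$. Choose a set $I$ of rows and a set $J$ of columns, of a common size $s\in\{0,\ldots,d\}$, that maximize

$$
\eta^{-s}|\det W_{IJ}|,
$$

the empty determinant being $1$. In particular $|\det W_{IJ}|\ge\eta^s$. We count separately the points $x$ with $s\ge r+1$ and those with $s\le r$.

*Points with $s\ge r+1$.* Put $\omega=\eta^d/(8\cdot2^dd!)$. Choose $h=\sum_{j\in J}\beta_jw_j$ so that adding $h$ to $x$ rounds each $y$-coordinate with index in $I$ to a nearest integer multiple of $\omega$. By Cramer's rule,

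$$
|\beta_j|\le s!\,2^{s-1}\omega\,\eta^{-s}\le\tfrac18 .
$$

By (12) and (4), the point $\tilde x=x+h$ satisfies $\frac78x\preceq\tilde x\preceq\frac98x$. Since $2(7/8)^2>3/2$, distinct points $x$ give distinct and $\frac32$-separated points $\tilde x$. By (11),

$$
\frac{y}{3L}\preceq\tilde x\preceq3y,
$$

so the $y$-coordinates of $\tilde x$ lie in $[-3,3]$.

Fix the parent $y$. There are at most $2^d(6/\omega+1)^d$ possibilities for $I$ and the rounded coordinates, and this number depends only on $m$. Each possibility confines $\tilde x$ to an affine subspace of dimension $d-s\le m-r$. If that dimension is zero, there is at most one point. Otherwise we apply Lemma 4.1 with $3y$ and $9L$ in place of $y$ and $L$. In both cases there are $O(L^{(m-1-r)/2}\log L)$ points. Summing over the parents gives the first term of (10).

*Points with $s\le r$.* For each $j$ write

$$
w_j=\sum_{i\in J}\beta_{ij}w_i+e_j,
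$$

where the coordinates of $e_j$ with index in $I$ vanish. By Cramer's rule and the choice of $(I,J)$, we have $|\beta_{ij}|\le1$.

For $j\in J$ we have $e_j=0$. For $j\notin J$ and $l\notin I$, the $l$-th coordinate of $e_j$ is

$$
\pm\,\frac{\det W_{I\cup\{l\},\,J\cup\{j\}}}{\det W_{IJ}},
$$

which has absolute value at most $\eta$, again by the choice of $(I,J)$. So $\|e_j\|_y\le d\eta$ by (5). Summing over $j$ and putting $t_i=\lambda_i\sum_j\beta_{ij}$, we obtain

$$
\Big\|x-\sum_{i\in J}t_i(v_i,1)\Big\|_y\le d^2\eta,\qquad|t_i|\le2d,\qquad\|t_i(v_i,1)\|_y\le2d. \tag{13}
$$

Let $T$ consist of $0$ and of those numbers $\pm(\eta\varepsilon/\kappa)(1+\eta)^l$, $l=0,1,\ldots$, that lie in $[-2d,2d]$. Then $|T|=O(\log(2/\varepsilon))$. For each $i\in J$ there is $\tilde t_i\in T$ with

$$
|t_i-\tilde t_i|\le\max\{\eta|t_i|,\ \eta\varepsilon/\kappa\}.
$$

Since $0\preceq(v_i,1)\preceq\kappa o\preceq(2\kappa/\varepsilon)y$, we have $\|(v_i,1)\|_y\le2\kappa/\varepsilon$. Together with (13) this gives $\|(t_i-\tilde t_i)(v_i,1)\|_y\le2d\eta$. Hence the point $z=\sum_{i\in J}\tilde t_i(v_i,1)$ satisfies

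$$
\|x-z\|_y\le3d^2\eta=\tfrac14 .
$$

As $s\le r$ and $0\in T$, the point $z$ belongs to a set of at most $(|T|\,V(K,\varepsilon))^r$ points. This set does not depend on $x$ or on its parent.

Put $z'=z+(L-1)\varepsilon o$. Since $y\preceq2x'$, (4) gives $\|x'-z'\|_{x'}\le1/2$, and so $\frac12x'\preceq z'\preceq\frac32x'$. Thus $z'\in\operatorname{int}C$, and by (11),

$$
\frac{2z'}{3L}\preceq x\preceq2z'.
$$

By Lemma 4.1 with $A=R^d$, the number of points $x$ that lead to a given $z$ is bounded in terms of $m$ and $L$. This gives the second term of (10). ■

We now iterate (10).

**Theorem 5.3.** *Suppose that $V(K,\varepsilon)=O(\varepsilon^{-a/2})$ as $\varepsilon\to0$. Let $r\in\{0,\ldots,m-1\}$, and let $b$ satisfy $b\ge ra$ and $b>m-1-r$. Then both $N(\varepsilon)$ and $V(K^\circ,\varepsilon)$ are*

$$
O\big(\varepsilon^{-b/2}\log^r(1/\varepsilon)\big).
$$

*Consequently, for every body $K$,*

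$$
\alpha(K^\circ)\le\limsup_{\varepsilon\to0}\frac{2\log N(\varepsilon)}{\log(1/\varepsilon)}\le\max\{r\alpha(K),\ m-1-r\}. \tag{14}
$$

*Proof.* Fix $L\ge2$ so large that $c_1L^{(m-1-r)/2}\log L\le\frac12L^{b/2}$. Put $f(\varepsilon)=\varepsilon^{b/2}N(\varepsilon)$. By (10) there is a constant $c$ such that

$$
f(\varepsilon)\le\tfrac12f(L\varepsilon)+c\log^r(2/\varepsilon),\qquad0<\varepsilon\le1.
$$

Apply this repeatedly until the argument lies in $(1,L]$. This gives

$$
f(\varepsilon)\le\sup_{(1,L]}f+2c\log^r(2/\varepsilon),
$$

and the supremum is finite. The bound for $V(K^\circ,\varepsilon)$ follows from Lemma 5.1. For (14), let $a$ decrease to $\alpha(K)$ and $b$ decrease to the right-hand side. ■

This yields the main theorem.

**Theorem 5.4.** *Let $\alpha,\alpha^*$ be the exponents of a pair of problems (6), or more generally let $\alpha=\alpha(K)$ and $\alpha^*=\alpha(K^\circ)$ for a body $K\subset R^m$. Then*

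(i) *$\alpha^*\le\Theta_m(\alpha)$ and $\alpha\le\Theta_m(\alpha^*)$;*

(ii) *the inequalities (2) hold;*

(iii) *if $\max\{\alpha,\alpha^*\}>m-2$, then $\alpha=\alpha^*$.*

*Proof.* By (7) it suffices to treat bodies. Since $K^{\circ\circ}=K$, the two exponents play symmetric roles.

(i) We may assume $\alpha^*>0$. By (3), $\alpha>0$ and $r=\lceil\alpha^*/\alpha\rceil$ lies between $1$ and $\lfloor m/2\rfloor$. We have $(r-1)\alpha<\alpha^*\le r\alpha$. So (14), with $r-1$ in place of $r$, gives $\alpha^*\le m-r$.

(ii) By (i) there is an $r$ with $\alpha^*\le r\alpha$ and $r\le m-\alpha^*$. Hence $\alpha^*\le\alpha(m-\alpha^*)$, which is the first inequality of (2).

(iii) With $r=1$, (14) gives $\alpha^*\le\max\{\alpha,m-2\}$, and likewise $\alpha\le\max\{\alpha^*,m-2\}$. ■

Theorem 5.3 also applies to the Hilbert metric on $\operatorname{int}K$, which is half the logarithm of the cross-ratio. Its upper volume entropy is

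$$
\operatorname{Ent}(K)=\limsup_{R\to\infty}\frac1R\log\operatorname{vol}B(0,R),
$$

where vol is the Busemann volume. We use two published facts. The volume of a Hilbert ball is bounded above in terms of its radius and $m$ alone [7]. Also, $\operatorname{Ent}(K)$ is at least twice the upper approximability of $K$, that is, $\operatorname{Ent}(K)\ge\alpha(K)$ [18].

**Corollary 5.5.** *For $r=0,\ldots,m-1$ we have $\operatorname{Ent}(K)\le\max\{r\alpha(K),m-1-r\}$. If $\operatorname{Ent}(K)>m-2$, then $\operatorname{Ent}(K)=\alpha(K)$.*

*Proof.* The set $\frac12K$ has finite volume. A point of $B(0,R)$ outside it has the form $p/(1+\varepsilon)$ with $p\in\partial K$ and $e^{-2R}\le\varepsilon<1$. It is represented by the ray through $(p,1+\varepsilon)$.

The Hilbert distance between two rays is at most $\log\Delta$ of any two representatives. Also $\Delta\big((p,1+\varepsilon),(p,1+2^{-j})\big)\le2$ when $2^{-j-1}\le\varepsilon\le2^{-j}$. So $B(0,R)\setminus\frac12K$ is covered by

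$$
\sum_{0\le j\le2R/\log2}N(2^{-j})
$$

Hilbert balls of radius $\log4$. The first assertion now follows from (14) and [7]. The second follows from the case $r=1$ and [18]. ■

## 6. Sharpness of the inequalities

In the extremal examples the criteria are split into groups, and the groups share a single resource.

**Theorem 6.1.** *Let $m=m_1+\cdots+m_r$ with positive integers $m_i$, and let $0\le t_i\le m_i-1$. There is a pair of problems (6) with*

$$
\alpha=\max_it_i,\qquad\alpha^*=\sum_it_i .
$$

*Proof.* By Lemma 3.1 it suffices to construct a corner $Y$, with conjugate $Z$. Below, $\delta>0$ is small, and all implied constants and the constants $c>0$ are independent of $\delta$.

*One group.* For $m_i=1$ let $D_i=[0,1]$. Otherwise put $k=m_i-1$ and $\sigma=t_i/k$. Let $E=\{0,1\}$ if $\sigma=0$. If $\sigma>0$, let $E\subset[0,1]$ be the self-similar set generated by the two end intervals of length $2^{-1/\sigma}$. In both cases:

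- $E$ meets $O(\delta^{-\sigma})$ of the intervals $[l\delta,(l+1)\delta]$;
- $E\cap[0,\frac12]$ contains at least $c\delta^{-\sigma}$ points at mutual distance at least $\delta$.

Let $E'$ consist of every second one of the latter points, beginning with the first.

Let $g(\xi)=2-\xi^2$ on $E$, and extend $g$ affinely across each gap of $E$. Then $g$ is concave, decreasing and $2$-Lipschitz on $[0,1]$, and $1\le g(\xi)\le2-\xi^2$. Define the corner

$$
D_i=\{(\xi,\tau)\in[0,1]^k\times R_+:\ \tau\le\bar g(\xi)\},\qquad\bar g(\xi)=\frac1k\sum_{j=1}^kg(\xi_j).
$$

*The whole problem.* Put

$$
Y=\Big\{(y^1,\ldots,y^r)\ge0:\ \sum_i\gamma_{D_i}(y^i)\le1\Big\}.
$$

This is the convex hull of the sets $D_i$ placed in complementary coordinate subspaces. Its conjugate $Z$ is the product of their conjugates.

*Upper bounds.* In each interval $[l\delta,(l+1)\delta]$ that meets $E$, mark the least and the greatest point of $E$. Let $g_\delta$ be the piecewise affine interpolant of $g$ at the marked points. Two consecutive marked points either bound a gap of $E$ or are within $\delta$ of each other. Hence $g_\delta\le g\le(1+\delta^2)g_\delta$.

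Replacing $g$ by $g_\delta$ gives a polyhedral corner $D_{i,\delta}$ with $D_{i,\delta}\subset D_i\subset(1+\delta^2)D_{i,\delta}$. It has $O(\delta^{-t_i})$ vertices and facets. For $m_i=1$ take $D_{i,\delta}=D_i$.

Build $Y_\delta$ from these sets as $Y$ was built. Then $Y_\delta\subset Y\subset(1+\delta^2)Y_\delta$, and $Y_\delta$ has $O(\delta^{-\max t_i})$ vertices. Its gauge is the sum of the gauges of the $D_{i,\delta}$, so it is a maximum of $O(\delta^{-\sum t_i})$ linear forms with nonnegative coefficients. These forms, divided by $1+\delta^2$, give a dual $\delta^2$-solution. Therefore $\alpha\le\max t_i$ and $\alpha^*\le\sum t_i$.

*Lower bounds.* We use the following observation. Suppose that $M$ points have $\gamma_Y=1$ and that all their pairwise midpoints have $\gamma_Y<1/(1+\varepsilon)$. Then $V_+(Z,\varepsilon)\ge M$. Indeed, let $A\subset Z\subset(1+\varepsilon)[A]$. For each of the $M$ points $y$ there is $z\in A$ with $z^Ty\ge1/(1+\varepsilon)$, and no $z\in Z$ can do this for two of them. The same holds with $Y$ and $Z$ exchanged.

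For $\xi\in(E')^k$ the point $p(\xi)=(\xi,\bar g(\xi))$ has $\gamma_{D_i}=1$. Between any two points of $E'$ there is a point of $E$ at distance at least $\delta$ from both. There $g$ exceeds the chord by at least $\delta^2$. By concavity it exceeds the chord at the midpoint by at least $\delta^2/2$. So the midpoint $(\bar\xi,\bar\tau)$ of two distinct points $p(\xi)$ satisfies

$$
\bar\xi\in[0,\tfrac12]^k,\qquad\bar\tau\le\bar g(\bar\xi)-\frac{\delta^2}{2k}.
$$

Since $g$ is $2$-Lipschitz and $\bar\tau\le2$, this midpoint stays in $D_i$ when multiplied by $1+\delta^2/(6k)$.

Choose one such point $p^i$ in each group, with $p^i=1$ if $m_i=1$. The points $\frac1r(p^1,\ldots,p^r)$ have $\gamma_Y=1$, and their pairwise midpoints have $\gamma_Y\le1-c\delta^2$. There are at least $c\delta^{-\sum t_i}$ of them. Hence $\alpha^*\ge\sum t_i$.

Finally, fix a group with $k\ge1$. For $\xi\in(E')^k$ let $z(\xi)$ vanish outside this group and equal

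$$
\frac{(2\xi/k,\ 1)}{2+\|\xi\|_2^2/k}
$$

on it. Every $p=(\zeta,\tau)\in D_i$ satisfies $\tau\le2-\|\zeta\|_2^2/k$. Therefore

$$
1-z(\xi)^Tp\ge\frac{\|\xi-\zeta\|_2^2}{3k},
$$

and $z(\xi)^Tp(\xi)=1$. Thus $\gamma_Z(z(\xi))=1$, while the midpoint of two distinct points $z(\xi)$ has $\gamma_Z\le1-\delta^2/(12k)$. There are at least $c\delta^{-t_i}$ such points, so $\alpha\ge t_i$. ■

Combining Theorems 5.4 and 6.1 we obtain the sharp statements.

**Corollary 6.2.** *Consider the problems (6) with $m$ criteria.*

(i) *A pair of nonnegative integers $(a,b)$ equals $(\alpha,\alpha^*)$ for some problem if and only if $(a+1)(m-b)\ge m$ and $(b+1)(m-a)\ge m$.*

(ii) *Let $a\ge0$. Suppose that $a$ is an integer, or $a\le1$, or $a\ge\lfloor m/2\rfloor$, or $m\in\{2,3,4,6\}$. Then the maximum of $\alpha^*$ over all problems with $\alpha\le a$ is $\Theta_m(a)$.*

*Proof.* (i) Necessity is Theorem 5.4(ii). For sufficiency we may assume $a\le b$, because by Lemma 3.1 the two corners can be exchanged. Put $r=m-b$. The hypothesis gives $r\ge1$ and $a\le b\le ra$. So $b=t_1+\cdots+t_r$ with integers $t_i\in[0,a]$ and $t_1=a$. Apply Theorem 6.1 with $m_i=t_i+1$.

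(ii) Since $\Theta_m$ is nondecreasing, Theorem 5.4(i) gives the upper bound. Let $r$ attain the maximum in (1). Split $m$ into $r$ parts $m_i$, each equal to $\lfloor m/r\rfloor$ or $\lceil m/r\rceil$, and put $t_i=\min\{a,m_i-1\}$. Then $\sum t_i=\min\{ra,m-r\}$ unless

$$
r\nmid m\qquad\text{and}\qquad\lfloor m/r\rfloor-1<a<\lfloor m/r\rfloor .
$$

In this exceptional case $2\le r\le m/2$. So $a$ is not an integer, $1<a<\lfloor m/2\rfloor$, and $m\notin\{2,3,4,6\}$, contrary to the hypothesis. Theorem 6.1 completes the proof. ■

For example, with four criteria the largest dual exponent compatible with $\alpha\le a$ is $2a$ for $0\le a\le1$, is $2$ for $1\le a\le2$, and is $a$ for $2\le a\le3$.

## 7. Conclusions

Thach's duality does not preserve the size of an efficient frontier, but it restricts the change sharply. If the primal exponent is at most an integer $a$, the dual exponent is at most $m-\lceil m/(a+1)\rceil$, and this value is attained. Above $m-2$ the two exponents agree. Only the conjugacy of the outcome sets was used, so the same inequalities hold for any duality scheme with that property.

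The results concern upper growth exponents. The proof uses the primal frontier at all accuracies, and we make no corresponding claim for a single value of $\varepsilon$. The exact maximum of $\alpha^*$ also remains open for some non-integer values $a\in(1,\lfloor m/2\rfloor)$ when $m=5$ or $m\ge7$. The first case is $m=5$ and $1<a<2$, where Theorems 6.1 and 5.4 place the supremum between $1+a$ and $\min\{2a,3\}$.
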